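# Covering Roads with Cars: A Time–Approximation Trade-off for Highway Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Limited Supply Highway* problem, the owner of a capacitated path puts a price on each edge. She then selects, among the drivers who can afford their subpaths, a set that respects the capacities. A PTAS is known for maximizing her profit [Grandoni, Wiese – ESA'19].

We introduce the covering counterpart, *Highway Cover*. Here each edge $e$ must be used by at least $u_e$ hired drivers. A hired driver is paid the total price of her subpath, and this must reach her reservation wage. The goal is to minimize the total payment. Let $N$ be the number of edges plus the number of drivers. We show that Highway Cover has a QPTAS and yet, under the Exponential Time Hypothesis (ETH), no polynomial-time $N^{o(1)}$-approximation.

We also study the range between these extremes. For every $\rho\ge2$ we compute a $\rho$-approximation in time $N^{O(1+\log N/\log\rho)}$. Under ETH, this exponent is optimal up to a constant factor for every non-decreasing, efficiently computable ratio $\rho(N)$ between $\log N$ and a small fixed power of $N$. For constant $\rho$ it is optimal up to a factor $O(\log\log N)$. Finally, when all demands $u_e$ are equal, we give a polynomial-time $O(\log^2N)$-approximation.

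**Keywords and phrases** approximation algorithms, pricing problems, highway problem, covering problems, Exponential Time Hypothesis

## 1 Introduction

An instance of the *Highway* problem [13] consists of a path with $n$ edges and a set of $m$ drivers, each with a subpath and a budget. We put a price on every edge, and each driver pays the total price of her subpath if she can afford it. In *Limited Supply Highway* (Ls-Highway), at most $u_e$ drivers may use edge $e$, and we decide whom to serve. Already Highway is strongly NP-hard [7]. After a QPTAS by Elbassioni, Sitters and Zhang [8], a PTAS was found for Highway by Grandoni and Rothvoß [11], and for Ls-Highway by Grandoni and Wiese [12].

Capacities turn Highway into a packing problem, and so give it a covering counterpart, which we call *Highway Cover*. We are given a path with $n$ edges and a *demand* $u_e\in\mathbb N$ for each edge $e$. We are also given a set $D$ of $m$ drivers, where driver $i$ has a subpath $P_i$ and a *(reservation) wage* $B_i\in\mathbb N$. A solution consists of prices $p_e\ge0$ and a set $S\subseteq D$ of *hired* drivers such that:

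- each edge $e$ is used by at least $u_e$ drivers of $S$;
- each $i\in S$ accepts her payment, that is, $p(P_i):=\sum_{e\in P_i}p_e\ge B_i$.

We wish to minimize the *cost* $\sum_{i\in S}p(P_i)$. This is Ls-Highway with both families of inequalities and the direction of the objective reversed.

For an application, think of the edges as hours. A transport company needs $u_e$ drivers on duty in hour $e$, each candidate offers one shift, and everybody on duty in a given hour earns the same rate. Block offers in European day-ahead electricity auctions obey similar rules. There is one price per hour, no accepted block may make a loss, and a profitable block may be rejected [16].

Each half of the problem is easy. For fixed $S$, the best prices are given by a linear program. For fixed prices, the best $S$ is given by a linear program with an interval matrix, which is integral. This suggests the following question, which to our knowledge has not been considered before.

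▷ **Question 1.** Does Highway Cover have a PTAS, as Ls-Highway does? If not, how well can it be approximated?

### 1.1 Our Results and Technique

Throughout, $N:=n+m$. Our main result is that, under ETH, Highway Cover is very far from having a PTAS (see Section 2).

▶ **Theorem 2.** *Assume ETH. There is a constant $c>0$ with the following property. Let $\rho:\mathbb N\to\mathbb N$ be non-decreasing and computable in time $O(N)$, with $2\le\rho(N)\le N^c$ for all large $N$. Then no algorithm computes a $\rho(N)$-approximation for Highway Cover in time*
$$O\big(N^{\,c\log N/\log(\rho(N)\log N)}\big).$$
*In particular, there is no polynomial-time $N^{o(1)}$-approximation.*

A weaker assumption already excludes constant and polylogarithmic ratios.

▶ **Theorem 3.** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no algorithm that, given $d\in\mathbb N^+$, computes an $N^{1/d}$-approximation for Highway Cover in time $f(d)N^{O(1)}$ with $f$ computable. In particular, under this assumption there is no polynomial-time $2^{(\log N)^{1-\gamma}}$-approximation for any constant $\gamma>0$.*

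In contrast, quasi-polynomial time suffices to get arbitrarily close to the optimum (see Section 3).

▶ **Theorem 4.** *There are deterministic algorithms for Highway Cover that compute*

*(a) a $(1+\epsilon)$-approximation in time $N^{O_\epsilon(\log N)}$, for every constant $\epsilon>0$;*

*(b) a $\rho$-approximation in time $N^{O(1+\log N/\log\rho)}$, for every $\rho\ge2$, possibly depending on $N$.*

For $\log N\le\rho\le N^c$, the exponents in Theorems 2 and 4(b) agree up to a constant factor. For example, under ETH the time needed for an $N^{1/d}$-approximation is $N^{\Theta(d)}$. For constant $\rho\ge 2$ a factor $O(\log\log N)$ remains between the exponents, and we leave it open which one is right.

For Highway, Ls-Highway and Unsplittable Flow on a Path, a QPTAS was eventually followed by a PTAS. Highway Cover is built from the same objects, but under ETH its QPTAS cannot be followed even by a subpolynomial ratio in polynomial time.

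The source of the hardness is *surplus*. Each hired driver is paid along her whole path, including edges where she is not needed. A price is therefore cheap only on an edge with small load, and which edges have small load depends on the solution. We build a zone of $Q$ edges in which a solution can make any one edge light, and where paying on a heavy edge is prohibitively expensive. The position of the light edge encodes a variable with $Q$ values, and it determines which of the drivers that start in the zone can be hired.

One zone expresses only monotone conditions, so each variable gets two zones, coupled in opposite directions. We line up the zones of $k$ variables, with loads growing and wages shrinking by a factor $R$ from one zone to the next. This creates a gap of $\Omega(R/k)$ in an instance of size $(kQ)^{O(1)}R^{2k}$. No PCP machinery is involved.

Our algorithms start, as in [11, 12], from a hierarchy of intervals of equal optimal price. The PTASs in those papers discard drivers that do not fit the hierarchy, which covering constraints do not allow. We instead sweep over the units of price from left to right, and remember at each level a few nearby boundaries and a few canonical sets of drivers. With branching factor $\Gamma$ there are $O(\log N/\log\Gamma)$ levels. To match the lower bound we may store only $O(1)$ numbers per level, even if $\Gamma$ is a power of $N$. We achieve this by letting each interval hire the drivers of its level independently of its siblings, which costs only a factor $\Gamma^{O(1)}$.

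#### Sizes and uniform demands

In *Highway Cover with sizes*, driver $i$ has a size $d_i\in\mathbb N^+$ written in binary, like a block offer. If hired, she covers $d_i$ units of demand on each of her edges and receives $d_i\cdot p(P_i)$. We still require $p(P_i)\ge B_i$. Here our construction gives an almost exponential gap.

▶ **Theorem 5.** *For every constant $\gamma\in(0,1)$, it is NP-hard to approximate Highway Cover with sizes within a factor $2^{I^{1-\gamma}}$, where $I$ is the length of the input.*

In the other direction, the lower bounds need demands that vary (see Section 4).

▶ **Theorem 6.** *There is a deterministic polynomial-time $O(\log^2N)$-approximation for Highway Cover when all edges have the same demand.*

### 1.2 Other Related Work

Profit maximization with limited supply has also been studied with envy-freeness [5] and for bundles of size two [9]. Trade-offs between approximation ratio and subexponential running time are known for pricing with general bundles [3]. Minimizing payments rather than bid costs is an established objective for electricity auctions, see e.g. [18]. Those models have further rules that tie prices to bids, and we are not aware of approximability results for them.

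If each driver is paid a fixed individual cost and has an arbitrary size, we obtain *UFP-cover*, the covering version of Unsplittable Flow on a Path. The packing version has a QPTAS [1] and a PTAS [10]. UFP-cover has a polynomial-time constant-factor approximation [2], and its parameterized complexity is studied in [6]. Höhn, Mestre and Wiese [14] gave a QPTAS for it when sizes are quasi-polynomially bounded. Our Lemma 14 is the unit-size case of their key lemma, and Theorem 4(a) combines it with price rounding in the spirit of [8, 11]. The main novelties of this paper are the lower bounds and the matching trade-off.

A large gap between polynomial and quasi-polynomial time, assuming $\mathrm{FPT}\ne\mathrm W[1]$, was recently reported for Directed Steiner Tree [19]. That problem contains Set Cover, and so is not expected to have a QPTAS.

### 1.3 Preliminaries

We write $[q]:=\{1,\dots,q\}$, take logarithms to base 2, and let $0\in\mathbb N$. Edges are numbered $1,\dots,n$ from left to right. For $S\subseteq D$, let $\mathrm{load}_S(e)$ be the number of drivers of $S$ that use $e$. Then
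$$\mathrm{cost}(S,p)=\sum_e p_e\cdot\mathrm{load}_S(e).\tag{1}$$
We assume that $\mathrm{load}_D(e)\ge u_e$ for all $e$, so that a solution exists, and denote the optimal cost by $\mathrm{opt}$. Running times suppress a factor polynomial in the number of bits of the largest wage. ETH [15] states that, for some $c_0>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c_0\nu})$.

If the drivers of wage 0 cover all demands, then zero prices are optimal. Our algorithms check this first, and otherwise use the following standard rounding.

▶ **Lemma 7.** *Let $\epsilon\in(0,1]$. By trying at most $mN^3/\epsilon$ options and rescaling the wages, we may assume that we know an integer $T\le N^3/\epsilon$ with the following property. There is a solution $(S^*,p^*)$ of cost at most $(1+\epsilon)\mathrm{opt}$ whose prices are positive integers with sum $T$.*

**Proof.** Take an optimal solution $(S^*,p)$ and guess the largest wage $B>0$ in $S^*$. Then $\mathrm{opt}\ge B$. We may assume $p_e\le B$ for all $e$, because capping the prices at $B$ preserves feasibility. Change the unit of money so that $\epsilon B=nm$, and set $p^*_e:=\lfloor p_e\rfloor+1$. The cost grows by at most $nm\le\epsilon\cdot\mathrm{opt}$. Finally, guess $T=\sum_ep^*_e\le n(nm/\epsilon+1)\le N^3/\epsilon$. ◀

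## 2 Hardness of Highway Cover

In this section we prove Theorems 2, 3 and 5. All three follow from one reduction.

### 2.1 Conflict systems

A *conflict system* has variables $v\in[k]$ with domain $[Q]$, where $Q\ge2$, and $q\ge1$ distinct *conflicts*. A conflict is a set of one, two or three pairs $(v,a)\in[k]\times[Q]$ with distinct variables. Hence $q\le(kQ)^3$. An assignment $\sigma:[k]\to[Q]$ is *valid* if every conflict contains a pair $(v,a)$ with $\sigma(v)\ne a$.

A *literal* is a condition $[v\ge c]$ with $2\le c\le Q$, or a condition $[v\le c]$ with $1\le c\le Q-1$. The negation of a literal is again a literal. We have $\sigma(v)\ne a$ if and only if one of $[v\le a-1]$ and $[v\ge a+1]$ is a literal and is true. Thus the $s$-th conflict gives a *clause* $C_s$ of between one and six literals, and $\sigma$ is valid if and only if each clause contains a true literal.

### 2.2 The construction

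Fix a conflict system and an integer $R\ge2$. Define
$$M:=12q,\qquad L_j:=MR^{j-1},\qquad\beta_j:=R^{2k-j},\qquad\Lambda:=L_{2k+1},\qquad W:=MR^{2k-1}.$$
For every $j\in[2k]$ we have
$$\beta_jL_j=W\qquad\text{and}\qquad\beta_jL_{j+1}=RW.\tag{2}$$

**The path.** From left to right, the path consists of *zones* $Z_1,\dots,Z_{2k}$, followed by *clause edges* $f_1,\dots,f_q$. Variable $v$ owns two consecutive zones, whose edges are, in this order,
$$\underbrace{x_1,\ x_2,\ \dots,\ x_Q}_{Z_{2v-1}},\quad\underbrace{y_Q,\ h_{Q-1},\ y_{Q-1},\ \dots,\ h_2,\ y_2,\ h_1,\ y_1}_{Z_{2v}}.$$
We omit $v$ from the names of these edges. The $x$- and $y$-edges of zone $Z_j$ have demand $L_j$, and all $h$-edges have demand $2\Lambda$. The demand of $f_s$ is $\Lambda+1+\sum_{s'>s}|C_{s'}|$.

**The drivers.** There are three kinds.

- *Fillers* have wage 0 and use a single edge. There are $L_j$ of them on each $x$- or $y$-edge of $Z_j$, and $\Lambda$ of them on each clause edge.
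- *Blockers* have wage 0. For each variable and each $c\in[Q-1]$ there are $2\Lambda$ *left blockers of index $c$*, with first edge $x_{c+1}$ and last edge $h_c$. There are also $2\Lambda$ *right blockers of index $c$*, with first edge $h_c$ and last edge $y_1$.
- *Literal drivers.* A driver for $[v\ge c]$ starts with edge $x_c$ of $v$ and has wage $\beta_{2v-1}$. A driver for $[v\le c]$ starts with edge $y_c$ of $v$ and has wage $\beta_{2v}$. For each $s\in[q]$ and each $\lambda\in C_s$ we create a *pair* of literal drivers. The *main* driver is a driver for $\lambda$ and ends with $f_s$. Its *twin* is a driver for the negation of $\lambda$ and ends with the edge preceding $f_s$.

The set of all drivers covers the demands, so the instance is feasible. There are at most $M$ literal drivers. We have $n\le3kQ+q$ and $m\le(6kQ+q+1)\Lambda$, and therefore
$$N\le12(kQ)^3\Lambda\le144\,(kQ)^6R^{2k}.\tag{3}$$

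▶ **Lemma 8.** *If there is a valid assignment, then $\mathrm{opt}\le4kW$.*

**Proof.** Let $\sigma$ be valid. Hire all fillers, and all literal drivers whose literal is true. For each variable $v$, with $a:=\sigma(v)$, put price $\beta_{2v-1}$ on $x_a$ and price $\beta_{2v}$ on $y_a$. Hire its left blockers of index $a$ if $a<Q$, and its right blockers of index $a-1$ if $a>1$. All other prices are 0.

A hired driver for $[v\ge c]$ uses $x_a$, and a hired driver for $[v\le c]$ uses $y_a$. So all wages are met.

The fillers cover the $x$- and $y$-edges. The hired left blockers cover $h_c$ for $c\ge a$, and the hired right blockers cover $h_c$ for $c<a$. Edge $f_s$ is used by $\Lambda$ fillers, by exactly one hired driver from each pair of each later clause, and by at least one hired main driver of $C_s$. So all demands are met.

No hired blocker uses a priced edge. Hence the priced edge of $Z_j$ has load at most $L_j+M\le2L_j$. By (1) and (2), the cost is at most $2k\cdot2W$. ◀

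For the converse, fix any solution $(S,p)$. Call an edge $e$ *light* if $\mathrm{load}_S(e)<\Lambda$. The blockers couple the two zones of a variable, whatever the prices are.

▶ **Lemma 9.** *If the edges $x_a$ and $y_b$ of the same variable are both light, then $a\le b$.*

**Proof.** Suppose that $a>b$, and consider the edge $h_b$. A left blocker that uses $h_b$ has index $c\le b$. Then $c+1\le a$, so it uses $x_a$. Any other driver that uses $h_b$ is a right blocker or a literal driver, and so it uses the next edge $y_b$. Therefore
$$2\Lambda\le\mathrm{load}_S(h_b)\le\mathrm{load}_S(x_a)+\mathrm{load}_S(y_b)<2\Lambda,$$
a contradiction. ◀

▶ **Lemma 10.** *If $\mathrm{cost}(S,p)<RW$, then there is a valid assignment.*

**Proof.** Let $\sigma(v)$ be the largest $a$ such that edge $x_a$ of $v$ is light. If there is none, let $\sigma(v):=1$.

We claim that the literal of every hired literal driver is true. Suppose that $i\in S$ has a false literal on variable $v$, and let $Z_j$ be the zone in which $P_i$ starts. Then $P_i$ has no light edge in $Z_j$:

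- If the literal is $[v\ge c]$, then $c>\sigma(v)$. So none of $x_c,\dots,x_Q$ is light.
- If the literal is $[v\le c]$, then $\sigma(v)>c\ge1$, so $x_{\sigma(v)}$ is light. By Lemma 9, none of $y_c,\dots,y_1$ is light. The $h$-edges are never light.

So the edges of $P_i$ in $Z_j$ have load at least $\Lambda\ge L_{j+1}$. All edges to the right of $Z_j$ have demand at least $L_{j+1}$. By (1) and (2),
$$\mathrm{cost}(S,p)\ge L_{j+1}\cdot p(P_i)\ge L_{j+1}\beta_j=RW.$$
This contradiction proves the claim.

In particular, at most one driver of each pair is hired. Thus the fillers and the pairs of later clauses contribute at most $u_{f_s}-1$ to the load of $f_s$. The only other drivers that use $f_s$ are the main drivers of $C_s$. One of them must be hired, and so $C_s$ contains a true literal. ◀

▶ **Lemma 11.** *Given a conflict system and an integer $\rho\ge1$, one can build an instance of Highway Cover with*
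$$N\le144\,(kQ)^6(5k\rho)^{2k},$$
*in time polynomial in this bound, such that the cost of any $\rho$-approximate solution reveals whether a valid assignment exists.*

**Proof.** Take $R:=5k\rho$, so that $\rho\cdot4kW<RW$. By Lemmas 8 and 10, a $\rho$-approximate solution costs less than $RW$ if and only if a valid assignment exists. The size bound is (3). ◀

Wages equal to 0 are not essential. One can multiply all wages by $nm$, raise the zero wages to 1, and add 1 to every rescaled price in Lemma 8. The two thresholds become $nm(4kW+1)$ and $nmRW$, and Lemma 11 still holds.

### 2.3 Choosing the parameters

For Theorem 2 we use the standard device of grouping Boolean variables into blocks, as in [4].

**Proof of Theorem 2.** Let $c\le1/8$, and suppose that the stated algorithm exists. Define
$$\theta(t):=\log\big(t\cdot\rho(2^t)\big)\qquad\text{and}\qquad\varphi(t):=t^2/\theta(t).$$
On instances with $N=2^t$ the algorithm takes time $O(2^{c\varphi(t)})$. Fix $t_0$ such that all $t\ge t_0$ satisfy
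$$2\le\theta(t)\le2ct\qquad\text{and}\qquad144\,(2t)^6\,2^{6t/13}\le2^{t/2}.\tag{4}$$
For these $t$ we have $\varphi(t)\ge t/(2c)$.

Take a 3-SAT formula with $\nu>\varphi(t_0)$ variables. Let $t>t_0$ be the smallest integer with $\varphi(t)\ge104\nu$. Since $\theta$ is non-decreasing, $\varphi(t)\le4\varphi(t-1)<416\nu$. Consequently $t\le832c\nu$.

Let $k:=\lfloor t/(4\theta(t))\rfloor$. By (4) we have $1\le k\le t/8$. Moreover $k\ge t/(8\theta(t))$, which gives $\nu\le kt/13$.

Split the Boolean variables into $k$ blocks of size $\lceil\nu/k\rceil$, adding dummy variables if needed. Regard each block as one variable with $Q:=2^{\lceil\nu/k\rceil}\le2\cdot2^{t/13}$ values. Each clause of the formula meets at most three blocks. Declare every assignment to these blocks that falsifies the clause to be a conflict. The formula is satisfiable if and only if this system has a valid assignment.

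Apply Lemma 11 with $\rho:=\rho(2^t)$. By (4), $144(kQ)^6\le2^{t/2}$. Also $5k\rho\le t\rho=2^{\theta(t)}$, so $(5k\rho)^{2k}\le2^{t/2}$. Hence we can pad the instance with edges of demand 0 until $N=2^t$. Running the algorithm on it decides the formula in total time
$$2^{O(t)}\cdot2^{c\varphi(t)}=2^{O(c\nu)},$$
where the constant in the exponent is absolute. For small $c$ this contradicts ETH.

The argument uses the algorithm only for large $N$. So the last claim follows by taking $\rho(N)=\lfloor N^{1/d}\rfloor$ for a sufficiently large constant $d$. ◀

**Proof of Theorem 3.** We reduce from the W[1]-hard problem of finding a clique of size $k\ge2$ in a graph with vertex set $[Q]$. The conflicts are the sets $\{(v,a),(v',a')\}$ with $v\ne v'$ such that $a$ and $a'$ are equal or non-adjacent. Valid assignments correspond to $k$-cliques.

Apply Lemma 11 with $\rho:=\lceil Q^{1/k}\rceil\le2Q^{1/k}$. Then $N\le g(k)Q^8$, where $g(k):=144k^6(10k)^{2k}$. If $Q<g(k)$, we solve the clique instance by brute force. Otherwise $N\le Q^9$, and so $N^{1/(9k)}\le\rho$. The assumed algorithm with $d:=9k$ then decides the clique instance in time $f(9k)Q^{O(1)}$.

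For the second claim, note that $2^{(\log N)^{1-\gamma}}\le N^{1/d}$ once $N$ exceeds a computable function of $d$. Smaller instances can be solved exactly, with one linear program for each set $S$. ◀

**Proof of Theorem 5.** A 3-SAT formula with $k\ge2$ variables is a conflict system with $Q=2$. Use the construction with $R:=5k\cdot2^b$, but replace each set of identical fillers or identical blockers by one driver whose size is their number. Lemma 8 still holds, because its solution hires each such set entirely or not at all. Lemma 10 still holds, because we have only removed solutions. So a $2^b$-approximation decides the formula.

The instance has $k^{O(1)}$ edges and drivers, and its numbers have $O(k(b+\log k))$ bits. Hence $I\le k^{c'}b$ for some constant $c'$. With $b:=k^{\lceil c'/\gamma\rceil}$ the reduction takes polynomial time, and $I^{1-\gamma}\le k^{c'}b^{1-\gamma}\le b$. ◀

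## 3 A QPTAS and a Trade-off for Highway Cover

In this section we prove Theorem 4. Both parts use the same dynamic program, with different decompositions.

### 3.1 Hierarchical decomposition

Let $T$ and $(S^*,p^*)$ be as in Lemma 7. We call the elements of $[T]$ *positions*, and think of them as the units of price from left to right. A *layout* is a sequence of edges $z=(z_1,\dots,z_T)$ with
$$z_1=1,\qquad z_T=n,\qquad z_x-z_{x-1}\in\{0,1\}\quad(2\le x\le T).\tag{5}$$
Via $p_e=|\{x:z_x=e\}|$, layouts correspond bijectively to positive integral pricings with sum $T$. The *trace* of driver $i$ in a layout is $X_i:=\{x:z_x\in P_i\}$. It is a nonempty interval of $[T]$, and $p(P_i)=|X_i|$. From now on, an *interval* is always a nonempty interval of $[T]$.

We classify the possible traces in a way that does not depend on the layout. A *group* $g$ consists of a nonempty family $\mathcal X_g$ of intervals, an interval $J_g$ (its *range*), a set $K_g\subseteq[T]$ (its *probes*), and a number $\pi_g$. A set of groups is an *$(\alpha,\mu)$-grouping* if the following hold.

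- **(G1)** The intervals of $\mathcal X_g$ have a common position, and each $X\in\mathcal X_g$ satisfies $\pi_g/\alpha\le|X|\le\pi_g$.
- **(G2)** Each interval $X$ lies in $\mathcal X_g$ for at most $\mu$ groups $g$. For each $x\in X$, exactly one of these groups has $x\in J_g$.
- **(G3)** For an interval $X$, the set $X\cap K_g$ determines whether $X\in\mathcal X_g$.

For a position $y$, let $V_y$ be the smallest interval that contains $y$, $\min\{y+1,T\}$, and all ranges $J_g$ with $y\in K_g$. Our sweep will remember $z_y$ while it is inside $V_y$. The *width* of the grouping is
$$\max_{x\in[T]}\Big(|\{g:x\in J_g\}|+|\{y:x\in V_y\}|\Big).$$

We build groupings from a hierarchy with an integral branching factor $\Gamma\ge2$. For $0\le\ell\le\lfloor\log_\Gamma T\rfloor+1$, an *$\ell$-cell* is a set $\{j\Gamma^\ell+1,\dots,(j+1)\Gamma^\ell\}$ with $j\in\mathbb Z$. Its first and last elements are its *corners*. An interval contains a cell if and only if it contains both corners. It never contains a cell that sticks out of $[T]$.

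Say that $x$ is *$\Delta$-close* to $y$ if, for some $\ell$, position $y$ is a corner of an $\ell$-cell and $|x-y|\le\Delta\Gamma^\ell$. For fixed $y$ and $\Delta\ge1$, these positions $x$ form an interval that contains $y$ and $\min\{y+1,T\}$. For fixed $x$, each level contributes $O(\Delta)$ such positions $y$. This gives the following bound.

> (∗) If, for every group $g$, each $x\in J_g$ is $\Delta$-close to each $y\in K_g$, then every position lies in $O(\Delta(1+\log_\Gamma T))$ of the intervals $V_y$.

In the next two proofs, groups with an empty family are dropped.

▶ **Lemma 12.** *For every integer $r\ge1$ there is a $(1+2/r,\,1)$-grouping of width $O(r^2(1+\log T))$.*

**Proof.** Let $\Gamma:=2$. Define the *level* of an interval $X$ as the largest $\ell$ such that $X$ contains at least $r$ $\ell$-cells, or as 0 if there is no such $\ell$. If $X$ has level $\ell$, its *core* is the union of the $\ell$-cells that it contains. The core consists of at most $2r$ cells, because $2r+1$ consecutive $\ell$-cells contain $r$ cells of the next level.

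For each pair $g=(\ell,C)$, let $\mathcal X_g$ consist of the intervals with level $\ell$ and core $C$. Let $J_g$ be the union of $C$ and the two adjacent $\ell$-cells, intersected with $[T]$. Let $K_g$ consist of the corners of $\ell$-cells that lie in $J_g$, and let $\pi_g:=|C|+2(2^\ell-1)$.

Every $X\in\mathcal X_g$ satisfies $C\subseteq X\subseteq J_g$ and $|X|\le\pi_g$. If $\ell=0$, then $\pi_g=|C|$. Otherwise $|C|\ge r2^\ell$, and so $\pi_g\le(1+2/r)|C|$. Each interval lies in exactly one family. This proves (G1) and (G2).

The set $X\cap K_g$ shows whether $X$ contains $C$ but neither adjacent $\ell$-cell. This condition is necessary for $X\in\mathcal X_g$. It is also sufficient, since then $X$ contains the same cells of level at least $\ell$ as the members of $\mathcal X_g$. This proves (G3).

Each position lies in $O(r^2)$ ranges per level, and (∗) applies with $\Delta=2r+2$. ◀

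For large $\Gamma$, cores would give about $\Gamma^2$ groups per level at each position. The next grouping has only two. In exchange, an interval may belong to many families.

▶ **Lemma 13.** *For every integer $\Gamma\ge2$ there is a $(2\Gamma,2\Gamma)$-grouping of width $O(1+\log_\Gamma T)$.*

**Proof.** Now let the *level* of $X$ be the largest $\ell$ such that $X$ contains an $\ell$-cell. For each $\ell$-cell $C$ we create two groups:

- the first consists of the intervals of level $\ell$ that contain the left corner of $C$;
- the second consists of the intervals of level $\ell$ that contain the right corner of $C$ but not the left one.

Both have range $C\cap[T]$ and $\pi_g:=2\Gamma^{\ell+1}$. Let $C'$ be the $(\ell+1)$-cell containing $C$. The probes are the corners, within $[T]$, of $C$, of $C'$, and of the two neighbors of each of these cells.

An interval $X$ of level $\ell$ contains no $(\ell+1)$-cell, so it meets at most two of them. Hence $\Gamma^\ell\le|X|\le2\Gamma^{\ell+1}$, which gives (G1). It also follows that $X$ meets at most $2\Gamma$ $\ell$-cells. If $X$ meets the $\ell$-cell $C$, then it contains a corner of $C$, as otherwise it would lie strictly inside $C$. So $X$ belongs to exactly one of the two families of $C$. This gives (G2).

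An interval that meets $C$ contains some $\ell$-cell if and only if it contains $C$ or a neighbor of $C$. The same holds for $(\ell+1)$-cells and $C'$. So the probes determine whether such an interval has level $\ell$, which gives (G3).

Each position lies in at most two ranges per level, and (∗) applies with $\Delta=2$. ◀

Both groupings can be listed in time polynomial in $T$ and the parameter $r$ or $\Gamma$.

### 3.2 A Structured Solution

The drivers of one group share an edge and receive similar payments. We can therefore replace those in $S^*$ by a slightly larger set from a short list. The idea is due to Höhn, Mestre and Wiese [14, Lemma 1]. We include a direct proof for unit sizes.

▶ **Lemma 14.** *Given $A\subseteq D$ and an integer $r\ge1$, one can compute in time $N^{O(r)}$ a list $\mathcal L(A)$ of subsets of $A$ with the following property. If the drivers of $A$ share an edge, then for every $S\subseteq A$ there is $S'\in\mathcal L(A)$ with $|S'|\le(1+1/r)|S|$ and $\mathrm{load}_{S'}(e)\ge\mathrm{load}_S(e)$ for all $e$.*

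**Proof.** Sort $A$ by left endpoint, leftmost first. The list contains all subsets with fewer than $r$ elements. It also contains one set for each split of the sorted order into at most $2r$ segments $A_1,A_2,\dots$ and each choice of numbers $k_0\le m$ and $k_j\le|A_j|$. This set is built in two phases.

1. From each $A_j$, take the $k_j$ drivers that reach farthest to the right.
2. Add the first $k_0$ drivers of $A$ that are not yet taken, or all of them if fewer remain.

Let $|S|\ge r$, and put $k_0:=\lfloor|S|/r\rfloor\ge|S|/(2r)$. Split $A$ into at most $2r$ segments with $k_j:=|S\cap A_j|\le k_0$. The resulting set $S'$ has size at most $|S|+k_0$.

Suppose that $e$ is the shared edge or lies to its right. Then, in each segment, the first phase takes at least as many drivers using $e$ as $S$ does.

Now let $e$ lie to the left of the shared edge. The drivers using $e$ form a prefix $A'$ of the order. If $A'\subseteq S'$, we are done. Otherwise the second phase added $k_0$ drivers, all from $A'$. At most one segment lies partly in $A'$, and so
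$$\mathrm{load}_{S'}(e)\ge k_0+\sum_{j:A_j\subseteq A'}k_j\ge\mathrm{load}_S(e).\qquad◀$$

Fix $r$ and an $(\alpha,\mu)$-grouping. For a layout $z$ and a group $g$, let
$$A_g(z):=\{i\in D: X_i\in\mathcal X_g\text{ and }B_i\le\pi_g\}.$$
A *plan* consists of a layout $z$ and a set $S_g\in\mathcal L(A_g(z))$ for each group $g$, such that
$$\sum_{g:\,x\in J_g}\mathrm{load}_{S_g}(z_x)\ge u_{z_x}\qquad\text{for all }x\in[T].\tag{6}$$
Its *value* is $\sum_g\pi_g|S_g|$.

▶ **Lemma 15.** *There is a plan of value at most $(1+1/r)\,\alpha\mu\cdot\mathrm{cost}(S^*,p^*)$.*

**Proof.** Let $z$ be the layout of $p^*$, and let $S^*_g:=\{i\in S^*:X_i\in\mathcal X_g\}$. Each $i\in S^*_g$ has $B_i\le|X_i|\le\pi_g$, so $S^*_g\subseteq A_g(z)$. By (G1), the drivers of $A_g(z)$ share an edge. Let $S_g$ be the set that Lemma 14 provides for $S^*_g$.

A driver $i$ uses $z_x$ if and only if $x\in X_i$. So by (G2), $\sum_{g:x\in J_g}\mathrm{load}_{S^*_g}(z_x)=\mathrm{load}_{S^*}(z_x)$, and (6) follows. By (G1) and (G2), the value is at most
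$$(1+1/r)\sum_g\sum_{i\in S^*_g}\alpha|X_i|\le(1+1/r)\,\alpha\mu\sum_{i\in S^*}|X_i|.\qquad◀$$

▶ **Lemma 16.** *Given a plan, let $p$ be the pricing of its layout and let $S:=\bigcup_gS_g$. Then $(S,\alpha p)$ is a solution, and its cost is at most $\alpha$ times the value of the plan.*

**Proof.** A driver $i\in S_g$ is paid $\alpha|X_i|\ge\pi_g\ge B_i$, so all wages are met. Every edge equals $z_x$ for some $x$. By (G2), no driver is counted twice in the sum (6), so all demands are met. The cost is at most $\sum_g\sum_{i\in S_g}\alpha|X_i|\le\alpha\sum_g\pi_g|S_g|$. ◀

### 3.3 Dynamic program

▶ **Lemma 17.** *Given a grouping of width $w$, one can find a plan of minimum value, or decide that there is no plan, in time $T^{O(1)}N^{O(rw)}$.*

**Proof.** A *state* at position $x$ specifies an edge $z_y$ for each $y$ with $x\in V_y$, and a set $S_g$ for each $g$ with $x\in J_g$. In particular it specifies $z_x$, and also $z_{x-1}$ if $x\ge2$.

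If $x\in J_g$, then the state specifies $z_y$ for all $y\in K_g$. So we can compute the set $A_g$ of drivers $i$ such that $B_i\le\pi_g$ and $\{y\in K_g:z_y\in P_i\}=X\cap K_g$ for some $X\in\mathcal X_g$. By (G3), $A_g=A_g(z)$ for every layout $z$ that agrees with the state.

We keep only the states at $x$ that satisfy:

- $z_1=1$ if $x=1$, $z_x-z_{x-1}\in\{0,1\}$ if $x\ge2$, and $z_T=n$ if $x=T$;
- $S_g\in\mathcal L(A_g)$ for all $g$ with $x\in J_g$;
- inequality (6) for $x$.

There are $N^{O(rw)}$ such states for each $x$, and we can enumerate them within the claimed time. The *weight* of a state at $x$ is the sum of $\pi_g|S_g|$ over the groups whose range starts at $x$. We draw an arc from a state at $x$ to a state at $x+1$ if they agree on everything that both specify.

All sets $V_y$ and $J_g$ are intervals. Hence a path from position 1 to position $T$ gives a single value to each $z_y$ and each $S_g$. These paths correspond exactly to the plans, and the weight of a path is the value of its plan. We return a path of minimum weight. ◀

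**Proof of Theorem 4.** Apply Lemma 7 with a parameter $\epsilon'$. For each of its options, compute an optimal plan, if there is one, and convert it using Lemma 16. Return the cheapest solution found. By Lemmas 15 and 16, the approximation ratio is at most
$$(1+\epsilon')(1+1/r)\,\alpha^2\mu.$$

For (a), use Lemma 12 and $\epsilon':=1/r$. The ratio is $(1+1/r)^2(1+2/r)^2$, which is at most $1+\epsilon$ for some $r=O(1+1/\epsilon)$. The running time is $N^{O(r^3\log(rN))}$.

For (b), we may assume $\rho\le N$. If $\rho<256$, use (a) with $\epsilon=1$. Otherwise use Lemma 13 with $\Gamma:=\lfloor(\rho/32)^{1/3}\rfloor\ge2$, and set $r:=1$ and $\epsilon':=1$. The ratio is $4(2\Gamma)^3\le\rho$. Since $T\le N^3$ and $\log\Gamma=\Omega(\log\rho)$, the width is $O(1+\log N/\log\rho)$. Lemma 17 gives the running time. ◀

## 4 An $O(\log^2N)$-Approximation for Uniform Demands

In this section we prove Theorem 6. Suppose that $u_e=U\ge1$ for all $e$. Then surplus costs at most a factor 2.

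▶ **Lemma 18.** *If $S$ is an inclusion-minimal set that covers the demands, then $\mathrm{load}_S(e)\le2U$ for all $e$.*

**Proof.** Suppose that more than $2U$ drivers of $S$ use $e$. Among them, mark $U$ that reach farthest to the left and $U$ that reach farthest to the right. Some driver using $e$ is unmarked. Each of her edges is used by at least $U$ marked drivers, so she can be removed. ◀

It therefore suffices to keep the sum of the prices small. For this we use a theorem of Wolsey [17]. Let $F$ be a monotone, submodular, integer-valued function on the subsets of a finite weighted set $\Omega$, with $F(\emptyset)=0<F(\Omega)$. Then the greedy algorithm finds a set $O$ with $F(O)=F(\Omega)$ whose weight is within a factor $1+\ln F(\Omega)$ of the minimum.

**Proof of Theorem 6.** Apply Lemma 7 with $\epsilon=1$, and let $z$ be the layout of $p^*$. By (1), $UT\le\mathrm{cost}(S^*,p^*)\le2\,\mathrm{opt}$.

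An *offer* is a pair $(e,\ell)$, where $e$ is an edge and $\ell$ is an integer with $0\le\ell\le\log T$. It has weight $2^{\ell+1}$, and it *attracts* the drivers $i$ with $e\in P_i$ and $B_i\le2^{\ell+1}$. For a set $O$ of offers, let $A(O)$ be the set of attracted drivers, and define
$$F(O):=\sum_e\min\{U,\mathrm{load}_{A(O)}(e)\}.$$
This is a sum of truncated coverage functions, so it is monotone and submodular. Moreover, $F(O)=nU$ if and only if $A(O)$ covers the demands.

Let $O^*$ consist of the offers $(z_x,\ell)$ such that $2^\ell$ divides $x$. Its weight is at most $2T(1+\log T)$. If $i\in S^*$ and $2^\ell\le|X_i|<2^{\ell+1}$, then $X_i$ contains a multiple of $2^\ell$ and $B_i<2^{\ell+1}$. So $O^*$ attracts all of $S^*$, and $F(O^*)=nU\le N^2$.

For the correct option in Lemma 7, the greedy algorithm thus finds a set $O$ with $F(O)=nU$ and weight $O(T\log^2N)$. Let $p_e$ be the total weight of the offers of $O$ at $e$, and hire a minimal subset of $A(O)$ that covers the demands. All wages are met. By Lemma 18 and (1), the cost is at most
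$$2U\cdot O(T\log^2N)=O(\log^2N)\cdot\mathrm{opt}.\qquad◀$$
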